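# Universe-Free Private Convex Risk Minimization in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A differentially private learner normally pays for the most influential record that *could* have been in its training set. We show that in convex empirical risk minimization it need only pay for the records that are there. We give a polynomial-time $\varepsilon$-differentially private algorithm for arbitrary convex losses in $d$ dimensions. Its error is essentially at most twice the distance the minimizer can be moved by changing the weights of the given records by $\tilde O(d^3/\varepsilon)$ in total. With a total change of $\tilde O(d^{4.5}/\varepsilon)$, the output is arbitrarily close to the convex hull of the reweighted minimizers, which controls the error in every norm at once. The algorithm needs no smoothness, strong convexity, distributional assumption or description of the data universe. The dataset size and the Lipschitz constant enter the weight budget only through logarithms. A budget of $\Omega(d/\varepsilon)$ is necessary for any private algorithm.

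## 1 Introduction

Regression and classification models are often fitted to records whose scale is not known in advance. Consider a least-squares model of medical costs. A single hypothetical patient could move the fitted coefficients anywhere, even if no actual patient has much influence. To release the model privately, an analyst usually guesses a bound on the records. A loose guess adds needless noise and a tight one biases the fit.

Accuracy guarantees that adapt to the dataset are either *universe-based* or *universe-free*. A universe-based guarantee compares the error with how far the estimate moves when a few records are replaced by arbitrary ones. The inverse sensitivity mechanism achieves this (Asi & Duchi, 2020), and thereby turns robust estimators into private ones (Asi et al., 2023; Hopkins et al., 2023). It is not known to be efficiently computable beyond special cases, and Asi et al. (2023) ask for a transformation that preserves efficiency. Its guarantee is also vacuous in the example above.

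A universe-free guarantee compares the error with how far the estimate moves when the records already present are removed or repeated. Efficient algorithms of this kind exist for particular statistics, such as the mean (Huang et al., 2021). For a statistic given as a black box, deletion-based guarantees require exponentially many evaluations (Linder et al., 2025). This leaves a basic question: *can every convex empirical risk minimizer be released in polynomial time with a universe-free guarantee?*

**Contributions.** We answer yes, with a weight budget that is polynomial in the dimension, linear in $1/\varepsilon$ and polylogarithmic in everything else (Theorem 1). To our knowledge, no efficient algorithm with such a budget was known for general convex losses, even under approximate differential privacy. The main ingredient is a solver that returns a near-minimizer of a slightly reweighted dataset and whose output distribution is stable in total variation (Theorem 2). The dependence on $\varepsilon$ is optimal up to logarithms (Theorem 3). We do not determine the optimal power of $d$: the upper bound is $d^3$ and the lower bound is $d$.

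## 2 Problem Setup

The model space $\Theta\subset\mathbb R^d$ is compact and convex, with $B(0,r)\subseteq\Theta\subseteq B(0,R)$. Norms are Euclidean unless marked otherwise. We identify each record with its loss, a convex function on $\Theta$. A dataset is $D=(\ell_1,\dots,\ell_n)$, and $\ell_0$ is a public convex regularizer, possibly zero. For weights $w\in\mathbb R^n_{\ge0}$, let
$$L_w=\ell_0+\sum_{i=1}^n w_i\ell_i,\qquad \mathrm{gap}_w(\theta)=L_w(\theta)-\min_\Theta L_w .$$
The goal is to release a minimizer $\theta^*$ of $L_{\mathbf 1}$. The process is as follows.

1. The analyst fixes $\varepsilon,\beta\in(0,1)$, bounds $N$ and $\Lambda$, and tolerances $0<\rho\le R$ and $0<\tau\le R\Lambda$.
2. The algorithm receives a membership oracle for $\Theta$, and value and subgradient oracles for the losses.
3. It outputs $\hat\theta$. The output must be private on all inputs. It must be accurate whenever $n\le N$ and $\ell_0,\dots,\ell_n$ are $\Lambda$-Lipschitz.

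The bounds may be exponentially loose and the tolerances exponentially small, since they enter only through
$$b=\log_2\Big(2+\frac{Nd}{\varepsilon\beta}\cdot\frac Rr\cdot\frac R\rho\cdot\frac{R\Lambda}{\tau}\Big).$$
The notation $\tilde O$ hides fixed powers of $b$. Running time counts oracle calls and real arithmetic operations, with exact draws of standard random variables.

**Privacy Model.** Two datasets are neighbors if one is obtained by adding a record to the other. An algorithm is $\varepsilon$-differentially private ($\varepsilon$-DP) if the probability of every output event changes by a factor of at most $e^\varepsilon$ between neighbors (Dwork et al., 2006). It is *$\gamma$-stable* if its output distributions on neighbors are within total variation distance $\gamma$.

## 3 Related Work

The standard algorithms for private convex optimization have error polynomial in a worst-case Lipschitz constant (Chaudhuri et al., 2011; Bassily et al., 2014). Localization (Feldman et al., 2020) can adapt to the growth of the objective (Asi et al., 2021), but keeps this dependence. Asi et al. (2025) efficiently attain error on the scale of the local sensitivity under approximate privacy, for smooth losses such as generalized linear models with bounded covariates. Hopkins et al. (2023) make the robust-to-private transformation efficient for certain sum-of-squares estimators.

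The benchmark closest to ours is that of Huang et al. (2021), who study mean estimation against neighbors supported on the given data. Fang et al. (2022), Dick et al. (2023) and Linder et al. (2025) study deletion-based benchmarks. Brown et al. (2026) give polynomial-time algorithms for monotone statistics, a class that does not contain general convex minimizers. Sample-and-aggregate (Nissim et al., 2007) is efficient and needs no universe, but it trains on small blocks, which are reweightings of total size $\Omega(n)$. Algorithms designed for least squares (Brown et al., 2024) or linear programs (Ene et al., 2025) have better dependence on $d$ than ours on those problems, under approximate privacy.

Our proof borrows several ideas. The maximum loss difference between two models is the loss-based distance of Suya et al. (2021). Their Theorem 2 uses it to lower bound the number of inserted points needed to make a given model optimal. Our Lemma 2 extends that bound to an exact formula allowing deletions and approximate optimality. Enforcing only a random sample of constraints follows Clarkson (1995). Our inner solver is a noisy center-of-gravity method (Bertsimas & Vempala, 2004). Repeating a stable algorithm to obtain privacy appears in Ghazi et al. (2021) and Bun et al. (2023). Our aggregators adapt iterative clipping and preconditioning (Kamath et al., 2019; Biswas et al., 2020), with the noise distribution of Hardt & Talwar (2010).

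## 4 Private Risk Minimization without a Universe

We first describe the algorithm (Section 4.1), then state its guarantees (Section 4.2) and a lower bound (Section 4.3).

### 4.1 Stable Minimization with Sampled Trust Regions

Rescale so that $R=1/2$ and $\Lambda=1$. The solver draws a random set $G\subseteq[n]$ of records. Write $a_i(\theta',\theta)=\ell_i(\theta')-\ell_i(\theta)$. For a current model $\theta$ and a scale $p>0$, define
$$C(\theta,p)=\{\theta'\in\Theta:\ a_i(\theta',\theta)\le p\ \text{ for all } i\in G\},$$
$$F_{\theta,p}(\theta')=a_0(\theta',\theta)+\sum_{i=1}^n\min\big\{2p,\ \max\{-p,\ a_i(\theta',\theta)\}\big\}.$$
The sampled records define a convex trust region $C$, and every record makes a bounded contribution to the objective $F$. The solver approximately minimizes $F$ over $C$, recenters, and halves $p$. The parameters $K,T,\sigma$ are set in Appendix A.

> **Algorithm 1: StableERM**$(D,\gamma)$
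> 1. Put each $i\in[n]$ in $G$ independently with probability $\gamma/2$. Set $\theta_0=0$.
> 2. For $j=0,\dots,K-1$, set $\theta_{j+1}=\mathrm{NoisyCuts}(\theta_j,2^{-j})$.
> 3. Return $\theta_K$.

> **Algorithm 2: NoisyCuts**$(\theta,p)$
>
> Set $P_1=C(\theta,p)$. For $t=1,\dots,T$:
> 1. Compute an approximate centroid $x_t$ of $P_t$ and an approximate square root $M_t$ of its covariance.
> 2. At $x_t$, take a subgradient $g_0$ of $\ell_0$ and subgradients $g_i$ of $\max\{-p,a_i(\cdot,\theta)\}$ for $i\ge1$.
> 3. For $i\ge 1$, if $\|M_tg_i\|>60p$, *drop* record $i$ in this step by setting $g_i=0$.
> 4. Set $(\hat g_t,\hat F_t)=\big(M_t\sum_{i=0}^n g_i,\ F_{\theta,p}(x_t)\big)+\mathcal N(0,\sigma^2p^2I_{d+1})$.
> 5. Set $P_{t+1}=\{x\in P_t:\langle M_t^{-1}\hat g_t,\,x-x_t\rangle\le0\}$.
>
> Return the $x_t$ with the smallest $\hat F_t$.

The private algorithm runs Algorithm 1 independently $m$ times on the *whole* dataset with $\gamma=\varepsilon/(2m)$. It then combines the $m$ results with a $1$-DP aggregator (Lemma 6 or Lemma 7).

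### 4.2 Accuracy and Privacy of the Algorithm

We first define the benchmark.

**Definition 1 (Reweighted minimizers).** For a budget $k\ge0$, let
$$W(D;k)=\{\theta\in\Theta:\ \mathrm{gap}_w(\theta)\le\tau\ \text{ for some } w\ge0 \text{ with }\|w-\mathbf 1\|_1\le k\},$$
and let $\omega(D;k)=\sup_{\theta\in W(D;k)}\|\theta-\theta^*\|$.

Deleting or repeating a record costs one unit of budget, and fractional changes are allowed. No record outside $D$ appears in the definition.

**Theorem 1.** There are $\varepsilon$-DP algorithms, running in time $\mathrm{poly}(n,d,b)$, with the following guarantees. Each holds with probability at least $1-\beta$ on every dataset of at most $N$ convex $\Lambda$-Lipschitz losses.

(a) For a budget $k=\tilde O(d^3/\varepsilon)$, $\quad\|\hat\theta-\theta^*\|\le2\,\omega(D;k)+\rho$.

(b) For a budget $k=\tilde O(d^{4.5}/\varepsilon)$, $\quad\mathrm{dist}\big(\hat\theta,\ \mathrm{conv}\,W(D;k)\big)\le\rho$.

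Both parts rest on the following guarantee for the solver.

**Theorem 2.** Let $\gamma\in(0,1)$ and $b_\gamma=b+\log_2(1/\gamma)$. Algorithm 1 is $\gamma$-stable and runs in time $\mathrm{poly}(n,d,b_\gamma)$. On the datasets of Theorem 1, with probability at least $1-\beta$ its output lies in $W(D;k)$ for a budget $k=O(d^2b_\gamma^3/\gamma)$.

**Proof idea.** Complete proofs are in Appendix A. A given record is unlikely to be in $G$. If it is not, it affects the run only through bounded terms masked by Gaussian noise. This gives stability.

For accuracy, suppose each unit of weight change costs $p$. By duality, clipping a loss difference at $-p$ corresponds to the option of deleting that record. The trust region corresponds to the option of repeating records of $G$. The minimum of $F$ therefore measures how much reweighting makes the current model nearly optimal.

Clipping at $2p$ destroys convexity. However, since $G$ is random, few records are clipped from above at any one point of the trust region. This is enough both to minimize $F$ by cutting planes and to show that the required reweighting grows only *additively* when $p$ is halved.

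**Implications of Theorem 1.** Part (b) holds in all norms simultaneously, including norms that depend on the private data. It also gives an efficient robust-to-private transformation for convex M-estimators. If all near-minimizers of all reweightings within budget are within $\alpha$ of a population parameter, then the private output is within $\alpha+\rho$ of it.

This robustness assumption differs from that of Asi et al. (2023). It covers fractional weights and a larger budget, but asks nothing about foreign records. It therefore applies to estimators such as ordinary least squares, which one foreign record can ruin (Appendix B).

### 4.3 Lower Bound on the Budget

A dataset of identical records has the same minimizer under every small reweighting. The packing argument of Hardt & Talwar (2010) then bounds the budget from below, regardless of running time.

**Theorem 3 (Lower Bound).** Let $\Theta$ be the unit ball and $\ell_0=0$. Suppose an $\varepsilon$-DP algorithm satisfies $\|\hat\theta-\theta^*\|\le2\omega(D;k)+\rho$ with probability at least $1/2$ on every dataset of $\lceil k\rceil+1$ convex $1$-Lipschitz losses. Then
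$$k\ \ge\ \frac1\varepsilon\Big(d\ln\frac1{3(2\tau+\rho)}-\ln2\Big)-2 .$$

## 5 Conclusion

Every convex empirical risk minimizer can be released in polynomial time under pure differential privacy, with error determined by its stability under reweighting of its own records. Two questions remain. One is whether a budget of $\tilde O(d/\varepsilon)$ is attainable efficiently. The other is whether deletions alone suffice, since our proof uses repetitions in an essential way.

## A Proofs

In Sections A.1–A.3 we rescale parameters and losses, together with $r,\rho,\tau$, so that $\Theta\subseteq B(0,1/2)$ and $\Lambda=1$. In the accuracy proofs we then have $|a_i|\le1$.

### A.1 Parameters and Geometric Facts

Let $K=\lceil c_0b_\gamma\rceil\ge2$ for a large absolute constant $c_0$, and set
$$s=\frac2\gamma\ln\frac{3(K+1)4^{(K+3)d}}{\beta},\qquad T=\big\lceil6d\ln\big((N+1)2^K\big)\big\rceil,\qquad \sigma=\frac{61\sqrt{KT}}\gamma,$$
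$$\nu=\sigma\Big(\sqrt{d+1}+\sqrt{2\ln(3KT/\beta)}\Big),\qquad E=321ds+(5d+2)\nu+1,\qquad \Delta=2E+18s+3 .$$
Then $T=O(dK)$, $s=O(dK/\gamma)$ and $\nu=O(dK^{3/2}/\gamma)$, so $\Delta=O(d^2K^2/\gamma)$. We take $c_0$ large enough that $2^{-K}\Delta\le\tau$.

We use three published facts about a convex body $P\subset\mathbb R^d$ whose uniform distribution has mean $\mu$ and covariance $\Sigma$.

- $B(0,1)\subseteq\Sigma^{-1/2}(P-\mu)\subseteq B(0,d+1)$ (Kannan et al., 1995).
- Every one-dimensional marginal, standardized to mean $0$ and variance $1$, has density at most $1$ and is nonnegative with probability at least $1/e$ (Lovász & Vempala, 2007).
- Suppose $P\subseteq B(0,1)$ is given by a membership oracle and a contained ball of radius $r'$. In time $\mathrm{poly}(d,\log(1/r'),\log(1/\beta'))$ one can compute, with probability $1-\beta'$, a point $x$ and a symmetric $M\succ0$ with $\|\Sigma^{-1/2}(x-\mu)\|\le1/10$ and $\Sigma/4\preceq M^2\preceq4\Sigma$ (Kannan et al., 1997).

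We call such a pair $(x,M)$ a *rounding* of $P$. It is what Step 1 of Algorithm 2 computes, with $\beta'=\beta/(3KT)$. By the first fact,
$$x+M\,B(0,2/5)\ \subseteq\ P\ \subseteq\ x+M\,B(0,5d).\tag{1}$$
By the second, a standardized marginal is at least $1/5$ with probability at least $1/e-1/5>1/6$. Hence for every $g\neq0$ and uniform $X\in P$,
$$\Pr\big[\langle g,X-x\rangle\ge\|Mg\|/20\big]\ge1/6.\tag{2}$$

The required inner balls are available. The body $C(\theta,p)$ contains $\theta+p(\Theta-\theta)$, and hence a known ball of radius $pr$. If $P_t$ contains a ball of radius $r'$, then (1) gives $\lambda_{\min}(M_t)\ge r'/(5d)$. So $P_{t+1}$ contains a known ball of radius $r'/(25d)$. Each rounding therefore takes polynomial time, provided the earlier ones succeeded.

To define the algorithm in all cases, we stop the rounding routine after this fixed polynomial number of steps and membership queries. If it has not returned a point of $\Theta$ and a positive definite matrix, we use $(\theta,I)$.

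### A.2 The Stable Solver

Define the set of *violators* $V(\theta',\theta,p)=\{i\in[n]:a_i(\theta',\theta)>2p\}$.

**Lemma 1.** With probability at least $1-\beta/3$ over $G$, we have $|V(\theta',\theta,p)|\le s$ for all $p\in\{1,\frac12,\dots,2^{-K}\}$, all $\theta\in\Theta$ and all $\theta'\in C(\theta,p)$.

*Proof.* Let $U\subseteq\Theta$ be a $2^{-K-2}$-net with $|U|\le2^{(K+3)d}$. For each $u,u'\in U$ and each $p$, consider the set $\{i\in[n]:a_i(u',u)>3p/2\}$. If it has more than $s$ elements, it misses $G$ with probability at most $e^{-\gamma s/2}$. By a union bound, with probability at least $1-\beta/3$ every such set that misses $G$ has at most $s$ elements.

Given $\theta$ and $\theta'\in C(\theta,p)$, let $u,u'$ be their nearest net points. Then $|a_i(u',u)-a_i(\theta',\theta)|\le p/2$ for all $i$. So the set for $(u,u',p)$ contains $V(\theta',\theta,p)$ and misses $G$. ∎

Call a run *good* if the conclusion of Lemma 1 holds, all $KT$ roundings succeed, and every Gaussian vector drawn at scale $p$ has norm at most $\nu p$. By Gaussian concentration and a union bound, a run is good with probability at least $1-\beta$.

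For $I\subseteq[n]$, an *edit of $I$* is a pair $u\in[0,1]^I$, $v\in\mathbb R^G_{\ge0}$. Its weight vector is $w=\mathbf 1_I-u+v\ge0$, and its size is $c=\|u\|_1+\|v\|_1$. Define the convex function
$$H^I_{\theta,p}(\theta')=a_0(\theta',\theta)+\sum_{i\in I}\max\{-p,a_i(\theta',\theta)\}.$$

**Lemma 2.** For every edit of $I$ and every $\theta'\in C(\theta,p)$,
$$L_w(\theta')-L_w(\theta)-pc\ \le\ H^I_{\theta,p}(\theta').\tag{3}$$
Moreover,
$$\inf_{\text{edits of }I}\big\{\mathrm{gap}_w(\theta)+pc\big\}=-\min_{C(\theta,p)}H^I_{\theta,p}.\tag{4}$$

*Proof.* Abbreviate $a_i=a_i(\theta',\theta)$. For any $\theta'\in\Theta$, the left side of (3) equals
$$a_0+\sum_{i\in I}\big[(1-u_i)a_i-pu_i\big]+\sum_{i\in G}v_i(a_i-p).$$
Its supremum over edits is $H^I_{\theta,p}(\theta')$ if $\theta'\in C(\theta,p)$, and $+\infty$ otherwise. This proves (3).

Its minimum over $\theta'\in\Theta$ is $-\mathrm{gap}_w(\theta)-pc$. It is continuous and convex in $\theta'$ on the compact convex set $\Theta$, and affine in $(u,v)$ on a convex set. Sion's minimax theorem lets us exchange the minimum and the supremum, which gives (4). ∎

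**Lemma 3.** In a good run, each call $\mathrm{NoisyCuts}(\theta,p)$ returns a point $\theta'\in C(\theta,p)$ with $F_{\theta,p}(\theta')\le\min_{C(\theta,p)}F_{\theta,p}+Ep$.

*Proof.* Write $C$ and $F$ for the region and the objective. Let $f_i=\max\{-p,a_i(\cdot,\theta)\}$ and $\varphi_i=\min\{2p,f_i\}$. By (1), each $x_t$ lies in $P_t\subseteq C$.

*Few records are dropped.* Suppose $i$ is dropped at step $t$. Apply (2) to its subgradient. On at least one sixth of $P_t$ we have $f_i>f_i(x_t)+3p\ge2p$, so $i$ is a violator there. Each point of $P_t$ has at most $s$ violators. Hence at most $6s$ records are dropped at step $t$.

*Cuts are nearly valid.* Fix $x\in P_t$. With $g_i$ as it stands after Step 3, we bound $\langle g_i,x-x_t\rangle-\big(\varphi_i(x)-\varphi_i(x_t)\big)$ in three cases.

- If $i$ is kept and is not a violator at $x$, the quantity is at most $0$. This follows from convexity of $f_i$, since $f_i(x)=\varphi_i(x)$ and $f_i(x_t)\ge\varphi_i(x_t)$.
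- If $i$ is dropped, it is at most $3p$.
- If $i$ is kept and is a violator at $x$, it is at most $60p\cdot5d+3p$, by (1).

These bounds sum to at most $(300d+21)sp\le321dsp$. The regularizer contributes no error, by convexity. The noise contributes at most $5d\nu p$, by (1). Therefore
$$\langle M_t^{-1}\hat g_t,x-x_t\rangle\le F(x)-F(x_t)+(321ds+5d\nu)p.\tag{5}$$

*A nearly optimal point is cut.* Let $x^\circ$ minimize $F$ on $C$. Put $\delta=2^{-K}/(N+1)$ and $Q=x^\circ+\delta(C-x^\circ)\subseteq C$. Since $F$ is $(N+1)$-Lipschitz, $F\le F(x^\circ)+p$ on $Q$. Almost surely each $\hat g_t\ne0$, so (2) gives
$$\mathrm{vol}(P_{T+1})\le(5/6)^T\,\mathrm{vol}(C)<\delta^d\,\mathrm{vol}(C)=\mathrm{vol}(Q).$$
Hence for some $t$ there is a point $x\in Q\cap P_t$ outside $P_{t+1}$. For this point the left side of (5) is positive, so $F(x_t)\le F(x^\circ)+(1+321ds+5d\nu)p$. Selecting by the noisy values $\hat F_t$ loses at most a further $2\nu p$. ∎

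We track progress with the potential
$$\Phi(\theta,p)=-\frac1p\min_{C(\theta,p)}F_{\theta,p}.$$

**Lemma 4.** Assume the conclusion of Lemma 1, and let $p=2^{-j}$ with $0\le j<K$. Suppose $\theta'\in C(\theta,p)$ minimizes $F_{\theta,p}$ on $C(\theta,p)$ to within $Ep$. Then:

(i) some $w\ge0$ has $\|w-\mathbf 1\|_1\le\Phi(\theta,p)+\Delta$ and $\mathrm{gap}_w(\theta')\le\Delta p/2$;

(ii) $\Phi(\theta',p/2)\le\Phi(\theta,p)+\Delta$.

*Proof.* Write $\Phi=\Phi(\theta,p)$. Let $\theta''$ minimize $F_{\theta',p/2}$ on $C(\theta',p/2)$, and set
$$S=V(\theta',\theta,p)\cup V(\theta'',\theta',p/2),\qquad I=[n]\setminus S.$$
Then $|S|\le2s$. At scale $p$, each clipped term lies in $[-p,2p]$ and is at most $\max\{-p,a_i\}$, with equality for non-violators. The same holds at scale $p/2$. Consequently,
$$H^I_{\theta,p}\ge F_{\theta,p}-4sp\quad\text{everywhere},\tag{6}$$
$$H^I_{\theta,p}(\theta')\le F_{\theta,p}(\theta')+2sp,\qquad H^I_{\theta',p/2}(\theta'')\le F_{\theta',p/2}(\theta'')+sp.\tag{7}$$

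By (4) and (6), some edit of $I$ satisfies
$$\mathrm{gap}_w(\theta)+pc\le p(\Phi+4s+1).$$
In particular $c\le\Phi+4s+1$, so $\|w-\mathbf 1\|_1\le|S|+c\le\Phi+6s+1$. By (3) and (7),
$$\begin{aligned}\mathrm{gap}_w(\theta')&\le H^I_{\theta,p}(\theta')+pc+\mathrm{gap}_w(\theta)\\&\le p(-\Phi+E+2s)+p(\Phi+4s+1)=p(E+6s+1).\end{aligned}$$
This proves (i).

Now apply (3) to the same edit, with center $\theta'$ and scale $p/2$. It gives $H^I_{\theta',p/2}(\theta'')\ge-\mathrm{gap}_w(\theta')-pc/2$. Together with (7),
$$\Phi(\theta',p/2)\le\tfrac2p\,\mathrm{gap}_w(\theta')+c+2s\le\Phi+2E+18s+3 .$$
This proves (ii). ∎

**Proof of Theorem 2.** *Accuracy.* Consider a good run. At scale $p=1$ we have $C(\theta_0,1)=\Theta$ and nothing is clipped. Lemma 3 thus gives $\mathrm{gap}_{\mathbf 1}(\theta_1)\le E$. At scale $1/2$ nothing is clipped from above, so
$$F_{\theta_1,1/2}\ge L_{\mathbf 1}-L_{\mathbf 1}(\theta_1)\ge-E.$$
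Hence $\Phi(\theta_1,1/2)\le2E\le\Delta$.

By Lemmas 3 and 4(ii), $\Phi(\theta_j,2^{-j})\le j\Delta$ for $1\le j\le K$. Lemma 4(i) at $j=K-1$ now gives weights with $\|w-\mathbf 1\|_1\le K\Delta=O(d^2b_\gamma^3/\gamma)$ and $\mathrm{gap}_w(\theta_K)\le2^{-K}\Delta\le\tau$.

*Stability.* Let $D'$ be $D$ with one additional record. That record enters $G$ with probability $\gamma/2$. Conditional on its not entering, $G$ has the same distribution under $D$ and $D'$. Fix such a $G$, and fix the randomness of the rounding routine.

The current center, $P_t$, $x_t$ and $M_t$ are then the same functions of the earlier noisy pairs in both runs. Given those pairs, the additional record shifts the mean in Step 4 by at most $\sqrt{60^2+2^2}\,p\le61p$. By the chain rule, the Kullback–Leibler divergence between the two sequences of noisy pairs is at most
$$KT\cdot\frac{61^2}{2\sigma^2}=\frac{\gamma^2}2.$$
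Pinsker's inequality bounds their total variation distance by $\gamma/2$. The two contributions sum to $\gamma$. This argument uses neither $n\le N$ nor the Lipschitz bound.

The running time was established in Section A.1. ∎

### A.3 From Stability to Pure Privacy

For an aggregator with $m$ inputs, privacy refers to replacing one input.

**Lemma 5.** Applying a $1$-DP aggregator to $m$ independent runs of a $\gamma$-stable algorithm is $2m\gamma$-DP.

*Proof.* Fix neighbors $D,D'$ and an output event. Switch the $m$ runs from $D$ to $D'$ one at a time. At one switch, let $g(y)$ be the probability of the event when the switched run outputs $y$, averaged over the other runs. Privacy of the aggregator gives $\sup g\le e\inf g$, so
$$\mathbb E_{D'}g-\mathbb E_Dg\le\gamma(\sup g-\inf g)\le\gamma(e-1)\,\mathbb E_Dg.$$
Each switch thus multiplies the probability by at most $e^{2\gamma}$. ∎

In the next two lemmas the inputs are $y_1,\dots,y_m\in B(0,1/2)$, their convex hull is $Y$, and $J=\lceil\log_2(1/\rho)\rceil\ge1$.

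We use noise with density proportional to $e^{-\lambda\|\xi\|}$ on a $q$-dimensional Euclidean space. Adding it to a statistic of sensitivity $\kappa_0$ is $\lambda\kappa_0$-DP. Its direction is uniform and $\lambda\|\xi\|$ has the Gamma$(q,1)$ distribution, so
$$\Pr\big[\lambda\|\xi\|>2q+2\ln(1/\beta')\big]\le\beta'.\tag{8}$$

**Lemma 6.** For some $m=\tilde O(d)$, there is a polynomial-time $1$-DP aggregator that, with probability at least $1-\beta/2$, returns a point within $\mathrm{diam}(Y)/2+\rho$ of $Y$.

*Proof.* Let $z_0=0$ and $r_t=2^{-t}$, and let $\Pi_t$ be projection onto $B(0,r_t)$. For $t=0,\dots,J-1$ set
$$z_{t+1}=z_t+\frac1m\sum_{h=1}^m\Pi_t(y_h-z_t)+r_t\xi_t,$$
where $\xi_t$ has parameter $\lambda=m/(2J)$. Output $z_J$. Each step is $(1/J)$-DP. Take $m=\lceil64J(d+\ln(2J/\beta))\rceil$. By (8), with probability at least $1-\beta/2$ every $\|\xi_t\|\le1/16$.

Let $t^*$ be the last step at which the projection changes none of the vectors. Step $0$ is such a step. Then $\mathrm{dist}(z_{t^*+1},Y)\le r_{t^*}/16$. Every later noiseless update is a convex combination of $z_t$ and points of $Y$, so it does not increase the distance to $Y$. Summing the noise gives $\mathrm{dist}(z_J,Y)\le r_{t^*}/8$.

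If $t^*=J-1$, this is at most $\rho$. Otherwise some vector is projected at step $t^*+1$, so $r_{t^*}/2<\mathrm{diam}(Y)+r_{t^*}/16$. This gives $r_{t^*}/8\le\mathrm{diam}(Y)/2$. ∎

**Lemma 7.** For some $m=\tilde O(d^{2.5})$, there is a polynomial-time $1$-DP aggregator that, with probability at least $1-\beta/2$, returns a point within $\rho$ of $Y$.

*Proof.* *Construction.* Let $\bar y_h=(1,y_h)\in\mathbb R^{d+1}$, $\kappa=2(d+1)J$, $\eta=1/(48\kappa)$ and $A_0=4I$. At step $t=0,\dots,J-1$, call $h$ *active* if $\bar y_h^\top A_{t'}^{-1}\bar y_h\le1$ for all $t'\le t$. Define
$$\mu_t=\frac1m\sum_{h\text{ active}}\bar y_h,\qquad \Sigma_t=\frac1m\sum_{h\text{ active}}\bar y_h\bar y_h^\top,$$
$$\tilde\mu_t=\mu_t+A_t^{1/2}\xi_t,\qquad A_{t+1}=\kappa\Big(\Sigma_t+A_t^{1/2}(\Xi_t+2\eta I)A_t^{1/2}\Big).$$
Here $\xi_t$ is a noise vector and $\Xi_t$ is a symmetric noise matrix for the Frobenius norm. Both have parameter $\lambda=m/(4J)$. Write $z=\sum_{t<J}2^t\tilde\mu_t=(z^{(0)},z')$ and output $\hat\theta=z'/z^{(0)}$. If some $A_t$ is not positive definite, or if $z^{(0)}\le0$, output $0$.

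*Privacy.* Given the earlier matrices, $A_t^{-1/2}\mu_t$ and $A_t^{-1/2}\Sigma_tA_t^{-1/2}$ each have sensitivity at most $2/m$. Each of the $2J$ releases is therefore $1/(2J)$-DP.

*Noise size.* By (8), all the noise terms satisfy $\|\xi_t\|=\tilde O(d/m)$ and $\|\Xi_t\|_F=\tilde O(d^2/m)$, except with probability $\beta/4$. A uniformly random symmetric matrix of unit Frobenius norm has operator norm $O(\sqrt{d+b}/d)$, except with probability $\beta/(4J)$. This follows from concentration on the sphere for each fixed quadratic form and a union bound over a $1/4$-net. So for some $m=\tilde O(d^{2.5})$, with probability at least $1-\beta/2$, all $\|\xi_t\|\le\eta$ and all $\|\Xi_t\|_{\rm op}\le\eta$. Then every $A_t$ is positive definite and
$$\kappa\Sigma_t\preceq A_{t+1}\preceq\kappa\Sigma_t+A_t/16.\tag{9}$$

All inputs are active at step $0$. By (9), the fraction deactivated in one step is at most $\mathrm{tr}(A_{t+1}^{-1}\Sigma_t)\le(d+1)/\kappa=1/(2J)$. So at least half are always active.

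*Accuracy.* Let $\phi\in\mathbb R^{d+1}$ satisfy $\langle\phi,\bar y_h\rangle\ge0$ for all $h$. Put $\alpha_t=\|A_t^{1/2}\phi\|$ and $\pi_t=\langle\phi,\mu_t\rangle\ge0$. Active inputs have $0\le\langle\phi,\bar y_h\rangle\le\alpha_t$, so $\phi^\top\Sigma_t\phi\le\alpha_t\pi_t$. By (9),
$$\alpha_{t+1}^2\le\kappa\alpha_t\pi_t+\alpha_t^2/16\le(\alpha_t/4+2\kappa\pi_t)^2.$$
Take square roots, multiply by $2^{t+1}$ and sum. This gives $\sum_{t<J}2^t\alpha_t\le2\alpha_0+8\kappa\sum_{t<J}2^t\pi_t$. Since $\alpha_0=2\|\phi\|$,
$$\langle\phi,z\rangle\ge\sum_{t<J}2^t(\pi_t-\eta\alpha_t)\ge\frac56\sum_{t<J}2^t\pi_t-4\eta\|\phi\|.\tag{10}$$

First take $\phi=(1,0)$. Then $\pi_t\ge1/2$, and (10) gives $z^{(0)}\ge2^J/8$.

Next, for a unit vector $u$, take $\phi=(\max_{y\in Y}\langle u,y\rangle,\,-u)$, which has norm at most $2$. Then (10) gives
$$\langle u,\hat\theta\rangle-\max_{y\in Y}\langle u,y\rangle\le8\eta/z^{(0)}\le2^{-J}\le\rho.$$
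As this holds for all unit $u$, we have $\mathrm{dist}(\hat\theta,Y)\le\rho$. ∎

**Proof of Theorem 1.** Take $m$ from Lemma 6 for part (a), and from Lemma 7 for part (b). Run Algorithm 1 independently $m$ times with $\gamma=\varepsilon/(2m)$ and failure probability $\beta/(2m)$, and aggregate the results. Lemma 5 shows that this is $\varepsilon$-DP.

Since $\log m=O(b)$, Theorem 2 applies with $b_\gamma=O(b)$. With probability at least $1-\beta/2$, all $m$ results lie in $W(D;k)$ for $k=\tilde O(d^2m/\varepsilon)$. In that case
$$Y\subseteq\mathrm{conv}\,W(D;k)\subseteq B\big(\theta^*,\omega(D;k)\big),$$
and so $\mathrm{diam}(Y)\le2\omega(D;k)$. Lemma 6 now gives (a), and Lemma 7 gives (b). ∎

### A.4 The Lower Bound

**Proof of Theorem 3.** Let $n=\lceil k\rceil+1$ and $\delta=2\tau+\rho$. For $y\in\Theta$, let $D_y$ consist of $n$ copies of the loss $\theta\mapsto\|\theta-y\|$. Every reweighting within budget has total weight at least $1$, so $\omega(D_y;k)\le\tau$. On $D_y$ the algorithm therefore lands in $B(y,\delta)$ with probability at least $1/2$. By group privacy, it does so on the empty dataset with probability at least $e^{-\varepsilon n}/2$.

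A maximal $3\delta$-separated subset of $\Theta$ has at least $(3\delta)^{-d}$ points, and the balls of radius $\delta$ around them are disjoint. Hence $(3\delta)^{-d}e^{-\varepsilon n}\le2$. The claim follows since $n\le k+2$. ∎

## B Instantiating Theorem 1 for Least Squares

Let $\ell_0=0$ and $\ell_i(\theta)=\frac12(\langle x_i,\theta\rangle-y_i)^2$. Suppose $\Gamma=\sum_ix_ix_i^\top$ is invertible and the least-squares solution $\theta^*$ lies in $\Theta$. Let $h_i=x_i^\top\Gamma^{-1}x_i$ be the leverages and $e_i=\langle x_i,\theta^*\rangle-y_i$ the residuals. Put $\iota=\max_i\sqrt{h_i}\,|e_i|$ and $\|u\|_\Gamma=\sqrt{u^\top\Gamma u}$. Assume $\max_ih_i\le1/(2k)$, where $k$ is the budget in Theorem 1(b).

Let $\theta\in W(D;k)$ have weights $w$, and put $u=\theta-\theta^*$. Using $\sum_ie_ix_i=0$ and $|\langle x_i,u\rangle|\le\sqrt{h_i}\,\|u\|_\Gamma$, we get
$$\begin{aligned}\tau\ge L_w(\theta)-L_w(\theta^*)&=\sum_i(w_i-1)e_i\langle x_i,u\rangle+\frac12\sum_iw_i\langle x_i,u\rangle^2\\&\ge-k\iota\|u\|_\Gamma+\frac14\|u\|_\Gamma^2.\end{aligned}$$
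Hence $\|u\|_\Gamma\le4k\iota+2\sqrt\tau$. By Theorem 1(b), with probability at least $1-\beta$,
$$\|\hat\theta-\theta^*\|_\Gamma\le4k\iota+2\sqrt\tau+\rho\sqrt{\|\Gamma\|_{\rm op}}.$$
The last two terms can be made negligible at logarithmic cost. The prediction error is thus controlled by the actual leverages and residuals. Prior bounds on the covariates and labels enter only through $b$.
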